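# Sylvester sweeps as Jacobi-type methods: how smooth can the cost function be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hüper and Van Dooren left open whether their Sylvester sweeps for real non-symmetric matrices can be interpreted as Jacobi-type methods, i.e., as coordinate descent. Near a block triangular matrix whose $r$ diagonal blocks have disjoint spectra, we construct a cost function with Lipschitz gradient for these sweeps. We prove that no twice differentiable one exists for unipotent transformations if $r\ge3$, nor for orthogonal transformations if $r\ge4$, the blocks have equal size and the limit is generic. For $1\times1$ blocks we also consider non-negative polynomials vanishing on the upper triangular $(n\times n)$-matrices. The least degree of such a polynomial whose own Jacobi method converges quadratically, with a non-degenerate minimum at a generic limit, is $2\lfloor n^2/4\rfloor$.

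*Keywords:* Non-symmetric eigenvalue problem; Jacobi-type methods; Sylvester equations; Cost functions; Whitney extension; Lower bounds

## 1. Cost functions for the refinement of invariant subspaces

A Jacobi-type method minimizes a cost function on a manifold of similar matrices along a fixed list of search directions, one after the other [7]. For symmetric matrices the off-diagonal norm plays this role. Hüper and Van Dooren [8] refine a nearly block triangular non-symmetric matrix by sweeps of small Sylvester equations, using either unipotent or orthogonal similarities. They prove local quadratic convergence and, in their Section 5, leave open whether the algorithm has a Jacobi-type interpretation. The same question arises for the annihilating rotations of Greenstadt [6], whose quadratic convergence under suitable orderings was proved by Mehl [11].

It has long been known that such steps may increase the norm of the lower triangle. Lotkin [10] chose rotations that minimize this norm instead, and limitations of Jacobi procedures for triangularization were studied in [3,12]. Loss of monotonicity also complicates recent work on a related method [1]. We know of no earlier result that decides whether some other smooth function decreases.

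In this paper we answer the question locally, near a block triangular matrix $A$ whose $r$ diagonal blocks have disjoint spectra. After fixing notation we construct a cost function with Lipschitz gradient (Theorem 3.1). Minimizing it along a search direction annihilates the pivot block, and the Sylvester step attains the minimal value up to an error of fourth order.

We then show that this smoothness cannot be improved. Every twice differentiable function that the steps do not increase is constant on a curve of matrices that ends at $A$ and is otherwise not block triangular. This holds for unipotent transformations whenever $r\ge3$ (Theorem 4.1). For orthogonal ones it holds under a rank condition, which is generic for $r\ge4$ blocks of equal size (Theorem 4.2). For scalar blocks, generic $A$, and the row and column orderings of [8], it persists if descent is required only along actual sweeps (Theorem 4.3).

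Finally, for scalar blocks, we allow different steps and determine the degree that a non-negative polynomial cost function needs for quadratic convergence (Theorem 5.1). All matrices are real.

## 2. Partial steps and descent functions

Matrices are partitioned into blocks $X_{ij}\in\mathbb R^{n_i\times n_j}$, $1\le i,j\le r$, and $\|\cdot\|$ is the Frobenius norm. Let $V$ be the space of upper block triangular matrices, $\mathfrak l$ the space of strictly lower block triangular ones, and $\operatorname{low}$ the projection onto $\mathfrak l$ along $V$. The pivots are the elements $\alpha=(ij)$ of $\mathcal I:=\{(ij)\mid i>j\}$. We write $E_{ij}(p)$ for the matrix whose only non-zero block is $p$ in position $(ij)$, and $g\cdot X:=gXg^{-1}$. The following is assumed throughout.

**Assumption 2.1.** $A\in V$, and no two diagonal blocks of $A$ have a common eigenvalue.

In the *unipotent case* the group is $\mathcal G:=I+\mathfrak l$, and
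$$\Omega_\alpha(p):=E_\alpha(p),\qquad G_\alpha(p):=I+E_\alpha(p).$$
In the *orthogonal case* $\mathcal G:=\mathcal{SO}_n$ and $\Omega_\alpha(p):=E_\alpha(p)-E_\alpha(p)^\top$. Here $G_\alpha(p)$ is the identity except for the submatrix
$$\begin{bmatrix}N_l&-N_lp^\top\\ N_rp&N_r\end{bmatrix},\qquad N_l:=(I+p^\top p)^{-1/2},\quad N_r:=(I+pp^\top)^{-1/2},$$
in block rows and columns $j,i$. In both cases $G_\alpha(p)=I+\Omega_\alpha(p)+O(\|p\|^2)$. Let $\mathfrak g_\alpha$ be the range of $\Omega_\alpha$, let $\mathfrak g$ be the Lie algebra of $\mathcal G$, and put $\Omega(l):=\sum_\alpha\Omega_\alpha(l_\alpha)$ for $l\in\mathfrak l$.

The operator
$$T_\alpha(X)p:=[\Omega_\alpha(p),X]_\alpha=pX_{jj}-X_{ii}p$$
is invertible for $X$ near $A$. The pivot block of $G_\alpha(p)\cdot X$ equals
$$X_\alpha+T_\alpha(X)p-pX_{ji}p,\tag{1}$$
multiplied in the orthogonal case by $N_r$ from the left and $N_l$ from the right. Let $\hat p_\alpha$ be the small zero of (1) given by the implicit function theorem, and let $p_\alpha:=-T_\alpha(X)^{-1}X_\alpha$. The *Sylvester step* of [8] and the *Riccati step* are
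$$s_\alpha(X):=G_\alpha(p_\alpha)\cdot X,\qquad \hat s_\alpha(X):=G_\alpha(\hat p_\alpha)\cdot X .$$
For scalar blocks the orthogonal Riccati step is Greenstadt's annihilating rotation. With $\asymp$ denoting equality up to constant factors, we have near $A$
$$\|\hat p_\alpha\|\asymp\|X_\alpha\|,\qquad \|p_\alpha-\hat p_\alpha\|=O(\|X_\alpha\|^2).\tag{2}$$

Let $M$ be the set of matrices $g\cdot A$ with $g$ in a sufficiently small neighborhood of $I$ in $\mathcal G$. Continuity and differentiability of a function on $M$ refer to the variable $g$.

**Definition 2.1.** A continuous $f:M\to\mathbb R$ is a *descent function* if, for each $\alpha\in\mathcal I$, either $f\circ s_\alpha\le f$ near $A$ or $f\circ\hat s_\alpha\le f$ near $A$. It is a *cost function* if moreover $f(X)>f(A)$ on $M\setminus V$. We call a continuous $f$ *twice differentiable* if it is twice Fréchet differentiable at every point of $M\setminus V$.

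No differentiability or non-degeneracy is required at $A$ itself. For $a\in\mathfrak g$ let $\xi_af(X):=\frac{\mathrm d}{\mathrm dt}f(\mathrm e^{ta}\cdot X)|_{t=0}$. Second Fréchet derivatives are symmetric, so a twice differentiable $f$ satisfies
$$\xi_a\xi_bf-\xi_b\xi_af=\xi_{[b,a]}f\quad\text{on }M\setminus V.\tag{3}$$
If $X\in M\setminus V$ and $X_\alpha=0$, we say that $f$ is *$\alpha$-stationary at $X$* if for all $a\in\mathfrak g_\alpha$
$$\xi_af(X)=0,\qquad \xi_b\xi_af(X)=0\ \text{ for all } b\in\mathfrak g\text{ with }[b,X]_\alpha=0.\tag{4}$$

**Lemma 2.1.** *A twice differentiable descent function is $\alpha$-stationary at every $X\in M\setminus V$ near $A$ with $X_\alpha=0$.*

**Proof.** Let $a=\Omega_\alpha(q)$ and $X_t:=\mathrm e^{ta}\cdot X$. At $X_t$ both $p_\alpha$ and $\hat p_\alpha$ equal $-tq+O(t^2)$. Either step therefore takes $X_t$ to $(I+O(t^2))\cdot X$, and descent gives
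$$f(X)+O(t^2)\le f(X)+t\,\xi_af(X)+o(t)$$
for both signs of $t$. Hence $\xi_af(X)=0$.

Since $T_\alpha$ is invertible, the equation $(g\cdot A)_\alpha=0$ defines a submanifold of $\mathcal G$. Its tangent directions are the $b$ with $[b,X]_\alpha=0$. Differentiating $\xi_af=0$ along it completes the proof. □

The operator
$$T_A:\mathfrak l\to\mathfrak l,\qquad T_Al:=\operatorname{low}[\Omega(l),A]=\operatorname{low}[l,A]\tag{5}$$
is invertible [8, proof of Lemma 2.1]. In particular, $\operatorname{low}$ is a chart of $M$ in the unipotent case, and also in the orthogonal case if the blocks are scalar.

**Lemma 2.2.** *For $0\ne E\in\mathfrak l$ there is an analytic curve $X(t)\in M$ with $X(0)=A$ and $\operatorname{low}X(t)=tE$ which has the following property. If $f$ is twice differentiable and $\xi_af(X(t))=0$ for all $a\in\Omega(\mathfrak l)$ and $0<t<t_0$, then $f(X(t))=f(A)$ for these $t$.*

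**Proof.** By (5), the equation $\operatorname{low}[\Omega(l),X]=E$ has an analytic solution $l(X)$ near $A$. Solve $\dot g=\Omega(l(g\cdot A))g$, $g(0)=I$, and put $X(t):=g(t)\cdot A$. Then $f(X(t))$ has derivative zero on $(0,t_0)$ and is continuous at $0$. □

## 3. A cost function with Lipschitz gradient

**Theorem 3.1.** *In both cases and for all block sizes, there are a function $f:\mathbb R^{n\times n}\to\mathbb R$ with Lipschitz gradient and constants $c,C,\rho>0$ such that the following holds for all $X\in\mathbb R^{n\times n}$ near $A$ and all $\alpha\in\mathcal I$.*

(i) $c\|\operatorname{low}X\|^2\le f(X)\le C\|\operatorname{low}X\|^2$.

(ii) *The Riccati step is the exact minimization step: for $\|p\|\le\rho$,*
$$c\|p-\hat p_\alpha\|^2\le f(G_\alpha(p)\cdot X)-f(\hat s_\alpha(X))\le C\|p-\hat p_\alpha\|^2 .$$

(iii) *The Sylvester step satisfies*
$$f(s_\alpha(X))\le f(X)-c\|X_\alpha\|^2,\qquad f(s_\alpha(X))\le f(\hat s_\alpha(X))+C\|X_\alpha\|^4.$$

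We need $\xi_af=0$ on $\{X_\alpha=0\}$ for $a\in\mathfrak g_\alpha$. These are oblique derivative conditions on a family of intersecting faces, like those for which Dupuis and Ishii [4] construct test functions on domains with corners. We first make the conditions nearly orthogonal by a scaling. We then correct a quadratic function on the intersections, beginning with the smallest.

### 3.1. Construction

We use the following case of Whitney's extension theorem [5,13]. Let $F$ be a closed subset of a Euclidean space, and let a vector field $v$ on $F$ satisfy
$$|v(X)-v(Y)|\le L|X-Y|,\qquad|\langle v(X),X-Y\rangle|\le L|X-Y|^2\quad(X,Y\in F).\tag{6}$$
Then there is a $C^1$ function $w$ on the whole space with $w=0$ and $\nabla w=v$ on $F$, and $\operatorname{Lip}\nabla w\le C_0L$. The constant $C_0$ depends only on the dimension.

Let $\mathcal K$ be the group of block diagonal orthogonal matrices. Fix a compact $\mathcal K$-invariant neighborhood $W$ of $A$ in $V$ whose elements satisfy Assumption 2.1. For $\kappa\ge1$ and $\delta>0$ put
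$$|X|^2:=\sum_{i,j}\kappa^{2\max(i-j,0)}\|X_{ij}\|^2,\qquad D:=W+\{l\in\mathfrak l\mid |l|\le\delta\}.$$
In this section, gradients, adjoints and Lipschitz constants refer to $|\cdot|$. Let $\iota:\mathfrak l\to\mathbb R^{n\times n}$ be the inclusion. For $X$ near $W$ define the linear map $\Xi(X):\mathfrak l\to\mathbb R^{n\times n}$ by
$$\Xi(X)E_\alpha(q):=[\Omega_\alpha(T_\alpha(X)^{-1}q),X].$$

**Lemma 3.1.** *For every $\eta>0$ one can choose $\kappa$ and $\delta$ such that on $D$*
$$|\Xi-\iota|\le\eta,\qquad\delta\operatorname{Lip}\Xi\le\eta.\tag{7}$$

**Proof.** Let $X\in W$ and $z=E_{ij}(q)$. The matrix $\Xi(X)z-z$ has Frobenius norm $O(\|q\|)$, uniformly on $W$. Its $(ij)$ block is zero, and its non-zero blocks below the diagonal lie above or to the right of that position. Their weights, and those of the remaining non-zero blocks, are at most $\kappa^{i-j-1}$. Hence $|\Xi-\iota|=O(1/\kappa)$ on $W$.

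Fix $\kappa$ so that this is at most $\eta/2$. Since $\Xi$ is smooth near the compact set $W$, both inequalities hold for small $\delta$. □

**Lemma 3.2.** *There are $\kappa,\delta$ satisfying (7) with $\eta\le1/4$, and a $\mathcal K$-invariant function $f=\frac12|\operatorname{low}X|^2+u$, such that $u$ and $\nabla u$ vanish on $V$, $\operatorname{Lip}\nabla u\le1/4$, and*
$$\langle\nabla f(X),[a,X]\rangle=0\quad\text{for }X\in D,\ X_\alpha=0,\ a\in\mathfrak g_\alpha.\tag{8}$$

**Proof.** Let $N:=\binom r2$, $c_N:=0$ and $c_m:=c_{m+1}+6C_0(4+c_{m+1})$ for $1\le m<N$. Choose $\eta\le1/4$ with $c_1\eta\le1/4$, and apply Lemma 3.1. For $S\subset\mathcal I$ let $\pi_S$ be the projection onto the space $\mathfrak l_S$ of matrices supported in $S$, and let $D_S:=\{X\in D\mid\pi_SX=0\}$.

For $m=N,\dots,1$ we construct $f_m=\frac12|\operatorname{low}X|^2+u_m$ such that $u_m$ and $\nabla u_m$ vanish on $V$, $\operatorname{Lip}\nabla u_m\le c_m\eta$, and
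$$\pi_S\Xi^*\nabla f_m=0\ \text{ on }D_S\quad\text{whenever }\#S\ge m.\tag{9}$$
For $m=N$ take $u_N=0$.

Suppose that $f_{m+1}$ is known. Then $\operatorname{Lip}\nabla f_{m+1}\le2$, and $|\nabla f_{m+1}|\le2\delta$ on $D$. Let $\#S=m$. On $D_S$ the residual is
$$R_S:=\pi_S\Xi^*\nabla f_{m+1}=\pi_S(\Xi-\iota)^*\nabla f_{m+1}+\pi_S\nabla u_{m+1},$$
so (7) gives $\operatorname{Lip}R_S\le(4+c_{m+1})\eta$. By (9) for $f_{m+1}$, the residual vanishes on $D_{S\cup\{\gamma\}}$ for every $\gamma\notin S$. Setting a lower block to zero does not leave $D$, so $|R_S|\le\delta\operatorname{Lip}R_S$.

The restriction $B_S$ of $\pi_S\Xi^*$ to $\mathfrak l_S$ is within $\eta$ of the identity. Thus $|B_S^{-1}|\le2$ and $\operatorname{Lip}B_S^{-1}\le4\operatorname{Lip}\Xi$. It follows that
$$v_S:=-B_S^{-1}R_S:D_S\to\mathfrak l_S$$
has Lipschitz constant at most $L:=3(4+c_{m+1})\eta$, and that
$$|v_S(X)|\le L\,|\pi_{\{\gamma\}}X|\quad\text{for all }\gamma\in\mathcal I\setminus S.\tag{10}$$

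On the closed set $F:=V\cup\bigcup_{\#S=m}D_S$ put $v:=v_S$ on $D_S$ and $v:=0$ on $V$. By (10) these definitions agree on overlaps. We check (6).

If $X,Y$ lie in the same $D_S$, then $|v(X)-v(Y)|\le L|X-Y|$, and $v(X)$ is orthogonal to $X-Y$. If both lie in $V$ there is nothing to show. If $X\in D_S$ and $Y$ lies in another of the sets forming $F$, then $Y_\gamma=0$ for some $\gamma\notin S$, and (10) gives $|v(X)|\le L|X-Y|$. The same bound holds for $v(Y)$, by symmetry or because $Y\in V$. So (6) holds with constant $2L$.

Let $w$ be the Whitney extension and put $u_m:=u_{m+1}+w$. For $\#S=m$, the left-hand side of (9) is $R_S+B_Sv_S=0$. For $\#S>m$ it is unchanged, because $v=0$ on $D_S$. This completes the induction.

The function $f_1$ has all the required properties except invariance. The action of $\mathcal K$ is isometric, commutes with $\operatorname{low}$, and preserves $V$, each $D_S$ and each $\mathfrak g_\alpha$. Hence every function $X\mapsto f_1(k\cdot X)$, $k\in\mathcal K$, has the same properties. Their Haar average is the desired $f$. □

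### 3.2. The minimization property

**Proof of Theorem 3.1.** Take $f$ from Lemma 3.2. Since $|u(X)|\le\frac18|\operatorname{low}X|^2$, part (i) holds.

Let $Y:=\hat s_\alpha(X)$, which lies in $D$ for $X$ near $A$. For small $q$ put
$$Z:=\mathrm e^{\Omega_\alpha(q)}\cdot Y-Y,\qquad z:=E_\alpha(T_\alpha(Y)q).$$
Then $Z=\Xi(Y)z+O(\|q\|^2)$ and $|z|\asymp\|q\|$. Moreover,
$$f(Y+Z)-f(Y)=\langle\nabla f(Y),Z\rangle+\tfrac12|\operatorname{low}Z|^2+R,\qquad|R|\le\tfrac18|Z|^2.$$
By (8) the first term is $O(|\operatorname{low}Y|\,\|q\|^2)$. By (7) the sum of the other two lies, up to $O(\|q\|^3)$, between
$$\Big(\tfrac12\big(\tfrac34\big)^2-\tfrac18\big(\tfrac54\big)^2\Big)|z|^2=\tfrac{11}{128}|z|^2\quad\text{and}\quad|z|^2 .$$
Thus $f(\mathrm e^{\Omega_\alpha(q)}\cdot Y)-f(Y)\asymp\|q\|^2$ for $X$ near $A$ and small $q$.

Next, for small $p$ we can write
$$G_\alpha(p)G_\alpha(\hat p_\alpha)^{-1}=k\,\mathrm e^{\Omega_\alpha(q)},\qquad k\in\mathcal K,\quad\|q\|\asymp\|p-\hat p_\alpha\|.$$
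In the unipotent case $k=I$ and $q=p-\hat p_\alpha$. In the orthogonal case $(k,q)\mapsto k\,\mathrm e^{\Omega_\alpha(q)}$, with $k$ acting on blocks $j,i$ only, is a local parametrization of $\mathcal{SO}_{n_i+n_j}$. So $q$ is a smooth function of $(p,\hat p_\alpha)$. It vanishes for $p=\hat p_\alpha$, and its derivative in $p$ at $(0,0)$ is the identity, which gives the estimate.

Invariance of $f$ now yields (ii). Part (iii) follows from (ii) with $p=0$ and $p=p_\alpha$, together with (2), after adjusting the constants. □

## 4. The limit of smoothness

The obstruction to a second derivative comes from (3). At suitable points stationarity forces both mixed derivatives to vanish. Then $f$ is also stationary in the direction of the commutator, although the corresponding pivot is not zero.

### 4.1. Unipotent transformations

**Theorem 4.1.** *In the unipotent case, every twice differentiable descent function satisfies $f(X)=f(A)$ for all $X\in M$ near $A$ with*
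$$X_{21}=X_{32}=\dots=X_{r,r-1}=0.\tag{11}$$
*Hence for $r\ge3$ no cost function is twice differentiable.*

**Proof.** Let $N_{ij}$ be the set of $X\in M\setminus V$ near $A$ with $X_{k+1,k}=0$ for $j\le k<i$. We claim that $\xi_cf=0$ on $N_{ij}$ for all $c\in\mathfrak g_{ij}$, and use induction on $i-j$. For $i-j=1$ this is Lemma 2.1.

For $i-j\ge2$ take $a=E_{i-1,j}(q)$ and $b=E_{i,i-1}(p)$. Conjugation by $\mathrm e^{tb}$ changes only block row $i$ and block column $i-1$, so it locally preserves $N_{i-1,j}$. By induction, $\xi_b\xi_af=0$ there. Conjugation by $\mathrm e^{ta}$ changes only block row $i-1$ and block column $j$, so it locally preserves $N_{i,i-1}$, and $\xi_a\xi_bf=0$ there.

By (3), $\xi_{[b,a]}f=0$ on the intersection $N_{ij}$. The commutators $[b,a]=E_{ij}(pq)$ span $\mathfrak g_{ij}$, which proves the claim.

Consequently $f$ is critical at every point of $M\setminus V$ near $A$ that satisfies (11). In the chart $\operatorname{low}$, condition (11) defines a linear subspace, which is non-zero for $r\ge3$. Lemma 2.2 applies along each of its rays. □

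For scalar blocks, $f$ is therefore constant on a submanifold of dimension $\binom{n-1}2$ in an orbit of dimension $\binom n2$.

### 4.2. Orthogonal transformations

Some hypothesis on $A$ is now necessary, because for symmetric $A$ the function $\|\operatorname{low}X\|^2$ is a cost function. We use the blocks above the diagonal.

**Lemma 4.1.** *In the orthogonal case let $j<k<h$ and $X\in M\setminus V$. Suppose that $X_{kj}$, $X_{hj}$, $X_{hk}$ vanish, that $f$ is twice differentiable and stationary at $X$ for these three pivots, and that $X_{kh}$ has full row rank. Then $\xi_b\xi_af(X)=0$ for all $a\in\mathfrak g_{kj}$ and all $b\in\mathfrak g$.*

**Proof.** Let $a=\Omega_{kj}(q)$. For $c=\Omega_{hj}(p)$ one computes
$$[c,X]_{kj}=-X_{kh}p,\qquad[a,X]_{hj}=-X_{hk}q=0,\qquad[a,c]=\Omega_{hk}(pq^\top).$$
By the rank hypothesis we can choose $p$ with $[b-c,X]_{kj}=0$. Stationarity for $(kj)$ and (3) give, at $X$,
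$$\xi_b\xi_af=\xi_c\xi_af=\xi_a\xi_cf+\xi_{[a,c]}f.$$
The last two terms vanish by stationarity for $(hj)$ and $(hk)$, respectively. □

**Theorem 4.2.** *In the orthogonal case let $k<h$ be such that $A_{kh}$ has full row rank, and put*
$$\mathcal J:=\{(ij)\mid j<k<i<h,\ A_{ih}\text{ has full row rank}\}.$$
*For every non-zero $E\in\mathfrak l$ supported in $\mathcal J$, every twice differentiable descent function is constant near $A$ on the curve of Lemma 2.2. Hence no cost function is twice differentiable if $\mathcal J\neq\emptyset$. In particular, this holds if $r\ge4$ and $A_{24},A_{34}$ are square and invertible.*

**Proof.** Let $X=X(t)$ with small $t\ne0$. By Lemma 2.1, $f$ is $\alpha$-stationary at $X$ for every $\alpha\notin\mathcal J$. This includes all pivots containing the index $k$ or $h$.

Let $(ij)\in\mathcal J$, $a=\Omega_{kj}(q)$ and $b=\Omega_{ik}(p)$. The rank conditions persist near $A$. Lemma 4.1 for $j<k<h$ gives $\xi_b\xi_af(X)=0$, and for $k<i<h$ it gives $\xi_a\xi_bf(X)=0$. Since $[b,a]=\Omega_{ij}(pq)$, equation (3) shows that $\xi_cf(X)=0$ for all $c\in\mathfrak g_{ij}$. Thus Lemma 2.2 applies, to $E$ and to $-E$. □

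Suppose that the blocks are scalar, $n\ge4$, and $A_{in}\ne0$ for $i<n$. The choice $h=n$, $k=\lfloor n/2\rfloor$ then shows that $f$ is constant on a submanifold of dimension $\lfloor(n-2)^2/4\rfloor$.

### 4.3. Descent along a fixed sweep

Definition 2.1 asks for descent at every matrix near $A$. Within a sweep, however, a step only receives the output of the preceding steps. We show that restricting descent to these matrices does not help.

The orderings of [8, Corollary 3.1] are those that traverse each row from left to right and each column from bottom to top. Among them, $\beta_{\rm row}$ proceeds row by row from the last row, and $\beta_{\rm col}$ column by column from the first column.

**Theorem 4.3.** *Let the blocks be scalar and $A_{ji}\ne0$ for all $j<i$. Consider either the unipotent case with $n\ge3$ and any of these orderings, or the orthogonal case with $n\ge4$ and $\beta_{\rm row}$ or $\beta_{\rm col}$. Let $f$ be twice differentiable, and suppose that $f$ increases at no partial step of any Sylvester sweep started in $M$ near $A$. Then $f=f(A)$ on an arc in $M\setminus V$ that ends at $A$.*

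**Proof.** In the orthogonal case, reflection in the antidiagonal commutes with the steps, up to reflecting the pivot, and exchanges $\beta_{\rm row}$ and $\beta_{\rm col}$. So it suffices to treat $\beta_{\rm row}$.

Consider the matrices $g\cdot A$ with $g$ acting on the first $m$ indices only. All steps preserve this set, and those with pivots outside the leading $m\times m$ submatrix fix it pointwise. We may therefore assume $n=3$ in the unipotent case and $n=4$ in the orthogonal case.

*Inverting a step.* On $M$ use the coordinates $u_{ij}(Y):=-\operatorname{sign}(A_{ji})Y_{ij}$. By (1), the Sylvester parameter at $Y':=G_{ij}(p)^{-1}\cdot Y$ equals $p$ if and only if
$$u_{ij}(Y)=p^2\,\nu(p)\,|Y'_{ji}|,$$
where $\nu=1$ in the unipotent case and $\nu=(1+p^2)^{-1}$ in the orthogonal case. The factor of $p^2$ is a smooth positive function of $(p,Y)$. Taking square roots and using the implicit function theorem, we obtain two continuous right inverses of $s_{ij}$ on the half-neighborhood $u_{ij}\ge0$ of $A$. They fix $A$, and their parameters have opposite signs and modulus $\asymp\sqrt{u_{ij}}$. In the orthogonal case, with $p=\tan\theta$ and $k\ne i,j$,
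$$Y'_{ik}=Y_{ik}\cos\theta-Y_{jk}\sin\theta,\qquad Y'_{kj}=Y_{kj}\cos\theta+Y_{ki}\sin\theta.\tag{12}$$

*Reduction to cones.* Fix $X\in M$ close to $A$ with $u_{31}>0$ and all other coordinates zero. An *input* of $\alpha$ is a matrix to which $s_\alpha$ is applied in some sweep started near $A$. We will show that for every $\alpha\ne(31)$ the inputs contain, near $X$, an open cone with vertex $X$ that meets the hyperplane $u_\alpha=0$.

The first argument of Lemma 2.1 then shows that $\xi_af$, $a\in\mathfrak g_\alpha$, vanishes on the intersection. Since $\xi_af$ is differentiable at $X$ and the intersection spans the hyperplane, $f$ is $\alpha$-stationary at $X$.

This implies $\xi_cf(X)=0$ for $c\in\mathfrak g_{31}$. In the unipotent case use (3), (4) and $[E_{32}(1),X]_{21}=[E_{21}(1),X]_{32}=0$. In the orthogonal case use (3) and Lemma 4.1 for $1<2<4$ and $2<3<4$. Lemma 2.2 then proves the theorem.

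*Unipotent case.* The ordering is $(31),\alpha,\gamma$ with $\{\alpha,\gamma\}=\{(21),(32)\}$. All matrices near $X$ are inputs of $\alpha$, and those with $u_\alpha>0$ are inputs of $\gamma$.

*Orthogonal case.* The ordering is $(41),(42),(43),(31),(32),(21)$. All $Y$ near $X$ are inputs of $(41)$, and those with $u_{41}>0$ are inputs of $(42)$.

Put $\varepsilon:=\|u(Y)-u(X)\|$, and suppose that $u_{41}>\varepsilon/2$ and $u_{42}>0$. Since $Y_{21}=O(\varepsilon)$, formula (12) shows that inverting $s_{42}$ changes $u_{41}$ by $O(\varepsilon^{3/2})$. So $Y$ is an input of $(43)$ for small $\varepsilon$.

Let $z:=(Y_{41},Y_{42},Y_{43})$. For $(32)$ take the cone $u_{43}>\|z\|/2$ and invert $s_{31}$. For $(21)$ take the part of this cone where $u_{32}>0$, and invert $s_{32}$ and then $s_{31}$. Use fixed branches, and call the result $\tilde Y$. These inversions rotate $z$ by small angles, so $u_{43}(\tilde Y)>\|z\|/4$. As $Y\to X$, the matrix $\tilde Y$ tends to a preimage $\tilde X$ of $X$ under $s_{31}$, with an angle $\theta\ne0$. By (12),
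$$\tilde X_{32}=-X_{12}\sin\theta\ne0,\qquad\tilde X_{21}=X_{23}\sin\theta\ne0.$$

Now invert $s_{43}$ at $\tilde Y$. The angle has modulus $\asymp\|z\|^{1/2}$, so the term containing the $(32)$ entry dominates the new $(42)$ entry. One of the two branches therefore gives $u_{42}>0$ with $u_{42}\asymp\|z\|^{1/2}$. It also gives $u_{41}=O(\|z\|^{1/2})$ and leaves the $(21)$ entry unchanged.

Next invert $s_{42}$. The angle has modulus $\asymp\|z\|^{1/4}$, so the term containing the $(21)$ entry dominates the new $(41)$ entry, and one branch gives $u_{41}>0$. We can thus invert $s_{41}$ as well, and $Y$ is an input. □

## 5. Polynomial cost functions

One may instead start from a smooth function and accept the steps that it dictates, as Lotkin did. In this section the blocks are scalar, the transformations are of either kind, and $f$ is a non-negative polynomial on $\mathbb R^{n\times n}$ that vanishes on $V$.

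For $A\in V$ and $E\in\mathfrak l$ we have $f(A+E)=B_A(E)+O(\|E\|^3)$. Here $B_A$ is a positive semidefinite quadratic form whose coefficients are polynomials in $A$ of degree at most $\deg f-2$. Therefore
$$f(\mathrm e^{\Omega(l)}\cdot A)=B_A(T_Al)+O(\|l\|^3).$$
Let $H_A$ be the matrix of this quadratic form in the variables $l_\alpha$. Its entries are polynomials in $A$ of degree at most $\deg f$. The minimum at $A$ is *non-degenerate* if $H_A$ is positive definite. In that case local minimization of $p\mapsto f(G_\alpha(p)\cdot X)$ defines a smooth step near $A$. The *Jacobi sweep of $f$* performs each of these steps once, in a fixed order.

It is known that a diagonal Hessian yields quadratic convergence [7,9]. We need a converse as well.

**Lemma 5.1.** *Let the minimum at $A$ be non-degenerate. If $H_A$ is diagonal, the derivative $\Gamma$ at $A$ of the Jacobi sweep on $M$ is zero. Otherwise $\Gamma$ has a non-zero eigenvalue.*

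**Proof.** Write $H:=H_A$, with the pivots in the order of the sweep. The derivative of step $\alpha$ subtracts $(Hl)_\alpha/H_{\alpha\alpha}$ from $l_\alpha$. So $\Gamma$ is the Gauss–Seidel matrix $I-H_0^{-1}H$, where $H_0$ is the lower triangular part of $H$ including the diagonal. This gives the first assertion. If $\Gamma$ is nilpotent, then
$$1=\det(I-\Gamma)=\det H\Big/\prod_\alpha H_{\alpha\alpha}.$$
Equality in Hadamard's inequality forces $H$ to be diagonal. □

**Theorem 5.1.** *Let $n\ge2$, and consider non-negative polynomials $f$ vanishing on $V$.*

(i) *There is one of degree $2\lfloor n^2/4\rfloor$ for which every $A\in V$ with distinct eigenvalues is a non-degenerate minimum, and whose Jacobi sweep converges locally quadratically to $A$ on $M$ for every ordering.*

(ii) *If $\deg f<2\lfloor n^2/4\rfloor$, then for all $A$ outside a proper algebraic subset of $V$, either the minimum is degenerate or $\Gamma$ has a non-zero eigenvalue for every ordering. In the latter case no power of the sweep converges quadratically.*

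**Proof.** Put $\lambda_i:=A_{ii}$. The equation $T_Al=E$, which up to sign also defines the Newton correction of [2], reads
$$(\lambda_j-\lambda_i)l_{ij}+\sum_{m<j}l_{im}A_{mj}-\sum_{m>i}A_{im}l_{mj}=E_{ij}.\tag{13}$$
Denote its solution by $l(A,E)$.

(i) The equations at the positions $(ab)$ with $a\ge i$ and $b\le j$ form a closed triangular system with determinant
$$\Delta_{ij}:=\prod_{a\ge i,\ b\le j}(\lambda_b-\lambda_a).$$
By Cramer's rule, $P_{ij}(A+E):=\Delta_{ij}\,l_{ij}(A,E)$ is a polynomial, linear in $E$, of degree $j(n-i+1)$. The largest of these degrees is $\lfloor n^2/4\rfloor$. For $f:=\sum_\alpha P_\alpha^2$ we get $H_A=\operatorname{diag}(\Delta_\alpha^2)$. Lemma 5.1 and Taylor's theorem give the result.

(ii) If some off-diagonal entry of $H_A$ is a non-zero polynomial, Lemma 5.1 proves the assertion outside its zero set and the set of matrices with repeated eigenvalues. So suppose that $H_A=\operatorname{diag}(c_\alpha(A))$ identically. Let $j=\lfloor n/2\rfloor$ and $i=j+1$. We show that $c_{ij}\equiv0$, so that every minimum is degenerate.

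Since all $c_\alpha$ are non-negative,
$$0\le c_{ij}(A)\,l_{ij}(A,E)^2\le B_A(E)\tag{14}$$
whenever the $\lambda$'s are distinct. Fix $a\ge i$ and $b\le j$, and let $E$ have the single non-zero entry $1$ in position $(ab)$. By (13), $l_{ij}=w(A)/(\lambda_b-\lambda_a)$, where $w$ is rational and its denominator contains only the other factors of $\Delta_{ij}$.

To see that $w$ does not vanish identically on the hyperplane $\lambda_a=\lambda_b$, set $A_{bj}=1$ if $b<j$, set $A_{ia}=1$ if $a>i$, and set all other entries above the diagonal to zero. Then $w=1$ if $(ab)=(ij)$, and $w=\pm(\lambda_j-\lambda_i)^{-1}$ if exactly one of $a=i$, $b=j$ holds. In the remaining case
$$w=-\frac1{\lambda_j-\lambda_i}\Big(\frac1{\lambda_b-\lambda_i}+\frac1{\lambda_j-\lambda_a}\Big),$$
which for $\lambda_a=\lambda_b=\mu$ equals $-1/((\mu-\lambda_i)(\lambda_j-\mu))$.

Thus $w$ is defined and non-zero at some point of the hyperplane. Near that point (14) gives $0\le c_{ij}\le C(\lambda_b-\lambda_a)^2$, so $(\lambda_b-\lambda_a)^2$ divides $c_{ij}$. There are $j(n-j)=\lfloor n^2/4\rfloor$ such factors, and they are pairwise coprime. Since $\deg c_{ij}\le\deg f<2\lfloor n^2/4\rfloor$, we conclude that $c_{ij}\equiv0$. □

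The function of Theorem 3.1 serves to interpret the algorithm, which never has to evaluate it, and its descent properties are local. For orthogonal transformations we have not decided whether a twice differentiable cost function exists when $r=3$ or, more generally, when the rank condition of Theorem 4.2 fails and $A$ is non-symmetric.
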